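# Robust Horn Learning via Fractional Belief Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A few mislabeled examples can make a training set inconsistent with every Horn theory. Koriche and Quinqueton asked whether inductive belief merging extends from $k$-DNF to this class. We show that it does, for clauses of unrestricted length, even when the distance is the number of misclassified examples. The key idea is to let the head of a clause be a probability distribution. An isoperimetric argument turns such fractional clauses into a Horn theory, at a relative loss that does not depend on the number $n$ of variables. This gives a polynomial-time algorithm that approximates the least number $\mathrm{opt}$ of errors within a factor $2\log_2(2^n/\mathrm{opt})+7$. No constant factor is possible unless P = NP, even if all instances are labeled. Our main result is a proper learner for arbitrary Horn theories under the uniform distribution with adversarial label noise. If the best theory has error $\eta^*$, the learner finds one of error $O(\eta^*\log(2/\eta^*))+\varepsilon$ in time $2^{\tilde O(\sqrt n/\varepsilon)}$. The exponent $\sqrt n$ is optimal up to logarithmic factors.

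## 1 Introduction

Logical concept induction seeks a formula, in a prescribed language, that separates positive from negative examples. The formulas that do so form the *version space* of the data [1]. With noisy data this space is usually empty. A *robust* learner should then compete with the best formula of the language. It is *proper* if its answer also belongs to the language.

Koriche and Quinqueton [2] treat inconsistency by *inductive belief merging*: they select the concepts whose total distance to the examples is least. For $k$-DNF, with a distance that counts terms, they reduce the problem to weighted set cover and obtain a logarithmic approximation. They ask for a suitable distance and an approximation algorithm for Horn theories. Two difficulties arise. There are exponentially many Horn clauses. Moreover, a syntactic distance can charge a single mislabeled example many times, so approximating it says little about the best attainable error.

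Much of the work on Horn learning trusts the labels. Horn theories can be identified from exact membership and equivalence queries [3]. Data can also be approximated by its Horn envelope [4], but a handful of false positives can make the envelope accept almost everything. Boros, Ibaraki and Makino [5] proved that minimizing the number of errors is NP-hard for Horn theories, whereas it is polynomial for monotone concepts. Deleting disjoint minimal inconsistent sets of examples gives a factor linear in $n$. Chen et al. [6] test the dual property of being union-closed with $2^{\tilde O(\sqrt n)}$ queries, but their test neither tolerates noise nor produces a theory.

A second line of research concerns the uniform distribution. Bshouty and Tamon [7] learn monotone concepts in time $2^{\tilde O(\sqrt n/\varepsilon)}$ with an improper hypothesis. Lange, Rubinfeld and Vasilyan [8] made the learner proper, with error $3\eta^*+\varepsilon$, by correcting this hypothesis locally. The error was then reduced to $\eta^*+\varepsilon$ [9], and the method was extended to Lipschitz functions [10]. Both properties are defined by conditions on pairs of instances. By contrast, a minimal set of examples that refutes all Horn theories may have $n+1$ members.

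In this study, we show that large inconsistent sets matter much less than their size suggests. Section 2 sets up merging for Horn theories. In section 3, we relax consistency by allowing each negative example to spread the head of its clause over several variables. Suppose that every positive example violates every such clause to a degree less than $1/q$. We prove that some Horn theory then errs on only a $2^{-\Omega(q)}$ fraction of the cube, whatever $n$ is. Section 4 derives the approximation algorithm and shows that its factor cannot be made constant.

In section 5, we run a form of this algorithm locally and obtain the robust proper learner (theorem 5). To our knowledge, no proper learner with running time $2^{o(n)}$ was known for this class, even without noise. Negations of monotone concepts are Horn, so $2^{\Omega(\sqrt n)}$ examples are necessary for a small constant error [11].

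## 2 Merging Horn Theories

We first recall the consistency criterion for Horn theories, and then specify the merging operator. Logarithms are in base 2, except for $\ln$.

### 2.1 Preliminaries

Let $V$ be a set of $n\ge1$ boolean variables. An *instance* is identified with the set of variables it makes true. We add a symbol $\bot$ that belongs to no instance, and write $\bar y=(V\cup\{\bot\})\setminus y$.

A *Horn clause* $b\to v$ has a body $b\subseteq V$ and a head $v\in\bar b$. An instance $y$ *violates* it if $b\subseteq y$ and $v\in\bar y$. A *Horn theory* is any set of Horn clauses. It accepts the instances that violate none of them. The families of instances accepted by Horn theories are exactly those closed under pairwise intersection [12].

A *training set* $E=(P,N)$ consists of a set $P$ of positive instances and a set $N$ of negative instances. It is *consistent* if some Horn theory accepts all of $P$ and none of $N$. For $x\in N$, a head $v\in\bar x$ is *safe* if no member of $P$ violates $x\to v$. If $x$ has no safe head, it is *blocked*. The *canonical theory* of $E$ is

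$$\varphi_E=\{x\to v: x\in N,\ v\text{ is safe for }x\}\ \cup\ \{x\to\bot: x\in N\text{ is blocked}\}.$$

This theory rejects every negative. It rejects a positive exactly when that positive contains a blocked negative. Conversely, if a theory is consistent with $E$, then the head of any of its clauses violated by $x\in N$ is safe for $x$. Hence $E$ is consistent iff no negative is blocked (cf. [5]).

### 2.2 Learning via Merging

In [2], a metric on concepts determines the distance from a concept to an example: it is the distance to the nearest concept that classifies the example correctly. Merging minimizes the sum of these distances. We use the discrete metric. The distance $d(\varphi,E)$ is then the number of examples that $\varphi$ misclassifies, and we write

$$\mathrm{opt}(E)=\min\{d(\varphi,E):\varphi\text{ is a Horn theory}\}.$$

*Example 1.* Let $P$ consist of the $n$ instances that miss exactly one variable, and let all other instances be negative. The theory $\{\varnothing\to\bot\}$ makes $n$ errors. Any Horn theory that accepts $P$ must accept all $2^n-1$ proper subsets of $V$. Furthermore, the negative $\varnothing$ is blocked, but it ceases to be so if any one positive is removed.

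## 3 A Representation Theorem

We now describe $\mathrm{opt}(E)$, up to a small additive term, by a fractional notion of consistency.

Let $q\ge2$ be an integer. We call $E$ *$q$-consistent* if, for every $x\in N$, there is a probability distribution $p_x$ on $\bar x$ such that

$$p_x(\bar y)<1/q\quad\text{for every }y\in P\text{ with }x\subseteq y.$$

We set $p_x(v)=0$ for $v\in x$. A consistent set is $q$-consistent, since all the mass can be put on a safe head.

If $x$ is blocked, then every $v\in\bar x$ lies in $\bar y$ for some positive $y\supseteq x$. So, in a $q$-consistent set,

$$p_x(v)<1/q\quad\text{for every blocked }x\text{ and every }v.\tag{1}$$

As $|\bar x|\le n+1$, every $(n+1)$-consistent set is consistent. We are interested in much smaller values of $q$.

Fix a $q$-consistent set, and let $U$ be the set of all instances that contain a blocked negative. For $y\in U$, define

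$$\rho(y)=\max\{p_x(\bar y): x\text{ is blocked},\ x\subseteq y\}.$$

Choose a maximizer $x(y)$ and write $\pi_y=p_{x(y)}$. Different instances may choose unrelated maximizers. The following lemma shows that their distributions can nevertheless be compared.

**Lemma 1.** *Let $y\in U$ and $v\in y$ with $\pi_y(v)>0$, and let $z=y\setminus\{v\}$. Then $z\in U$ and*

$$\pi_y(v)\ \le\ \rho(z)-\rho(y)\ \le\ \pi_z(v)\ <\ 1/q.$$

*Proof.* Since $\pi_y(v)>0$, we have $v\notin x(y)$, and thus $x(y)\subseteq z$. Therefore $z\in U$ and $\rho(z)\ge\pi_y(\bar z)=\rho(y)+\pi_y(v)$. Since $x(z)\subseteq y$, we also have $\rho(y)\ge\pi_z(\bar y)=\rho(z)-\pi_z(v)$. The last inequality is (1). ∎

Put $\beta_q=q(q+1)2^{-q}$. Let $\mathrm{opt}_q(E)$ be the least number of examples whose deletion makes $E$ $q$-consistent.

**Theorem 1.** *If $E$ is $q$-consistent, then $\varphi_E$ rejects every negative and at most $\beta_q2^n$ positives. Consequently, every training set satisfies*

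$$\mathrm{opt}_q(E)\ \le\ \mathrm{opt}(E)\ \le\ \mathrm{opt}_q(E)+\beta_q2^n.$$

*Proof.* Let $Q_j=\{y\in U:\rho(y)\le j/q\}$. A positive rejected by $\varphi_E$ lies in $U$, and hence in $Q_1$ by $q$-consistency. It therefore suffices to bound $|Q_1|$.

Let $1\le j<q$. Consider the pairs $(y,v)$ with $y\in Q_j$, $v\in y$ and $\pi_y(v)>0$. Send each to $(z,v)$, where $z=y\setminus\{v\}$. This map is injective. By lemma 1, $z\in Q_{j+1}$ and $\pi_y(v)\le\pi_z(v)$. Since $\sum_{v\in y}\pi_y(v)=1-\rho(y)$, we obtain

$$\frac{q-j}{q}\,|Q_j|\ \le\ \sum_{y\in Q_j}\sum_{v\in y}\pi_y(v)\ \le\ \sum_{z\in Q_{j+1}}\sum_{v\in\bar z}\pi_z(v)\ =\ \sum_{z\in Q_{j+1}}\rho(z)\ \le\ \frac{j+1}{q}\,|Q_{j+1}|.$$

Thus $|Q_j|/\binom qj$ is nondecreasing in $j$. For $j=\lfloor q/2\rfloor$ we have $|Q_j|\le2^n$ and $\binom qj\ge2^q/(q+1)$. It follows that $|Q_1|\le\beta_q2^n$.

For the second statement, deleting the errors of an optimal theory leaves a consistent set, which gives the lower bound. The upper bound follows by applying the first statement to a largest $q$-consistent subset of $E$. ∎

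The case of a single blocked negative is a fractional counterpart of the Brace–Daykin theorem [13]. That theorem bounds by $(r+2)2^{n-r-1}$ the size of a family in which any $r$ sets meet but no element is common to all. In theorem 1, one bound covers the positives above all blocked negatives together, although these negatives may be exponentially many.

*Example 2.* Fix $W\subseteq V$ with $|W|=q+1$. Let $N$ consist of the instances disjoint from $W$, and $P$ of those that miss exactly one variable of $W$. The uniform distribution on $W$ shows that $E$ is $q$-consistent. For each setting of the variables outside $W$, the negative is the intersection of the positives. Hence $\mathrm{opt}(E)\ge2^{n-q-1}$, and the rate $2^{-q}$ in $\beta_q$ cannot be improved.

We record a convenient choice of $q$. Since $q(q+1)2^{-q/2}\le6$ for every $q\ge2$,

$$0<\eta\le1\ \text{ and }\ q=\lceil2\log(2/\eta)\rceil\quad\Longrightarrow\quad\beta_q\le3\eta.\tag{2}$$

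## 4 An Approximation Algorithm

A large $q$-consistent subset can be found by linear programming, as shown in figure 1.

> **Input:** A training set $E=(P,N)$.
>
> **Output:** A Horn theory.
>
> 1. Minimize $\sum_{x\in N}s_x+\sum_{y\in P}t_y$ over nonnegative $s_x$, $t_y$ and $w_{x,v}$, subject to
>    - $s_x+\sum_{v\in\bar x}w_{x,v}\ge1$ for all $x\in N$;
>    - $\sum_{v\in\bar y}w_{x,v}\le t_y$ for all $x\in N$ and $y\in P$ with $x\subseteq y$.
> 2. For $q=2,\dots,n+1$, form $E_q$ by deleting the examples whose value $s_x$ or $t_y$ is at least $1/(q+1)$.
> 3. Among the theories $\varphi_{E_q}$, return one that is closest to $E$.

Figure 1: MergeHorn($E$)

**Theorem 2.** MergeHorn *runs in polynomial time. If $E$ is consistent, its output $\varphi$ makes no error. Otherwise,*

$$d(\varphi,E)\ \le\ \Big(2\log\frac{2^n}{\mathrm{opt}(E)}+7\Big)\,\mathrm{opt}(E).$$

*Proof.* Take an optimal theory. Set $s_x$ and $t_y$ to 1 on its errors. For each negative $x$ that it rejects, set $w_{x,v}=1$ for the head $v$ of one violated clause. Set all other variables to 0. A positive $y\supseteq x$ with $v\in\bar y$ violates the same clause, so this solution is feasible. The program therefore has value at most $\mathrm{opt}(E)$, and forming $E_q$ deletes at most $(q+1)\,\mathrm{opt}(E)$ examples.

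For a negative $x$ in $E_q$, the weights $w_{x,v}$ sum to more than $q/(q+1)$. For a positive $y\supseteq x$ in $E_q$, their sum over $\bar y$ is less than $1/(q+1)$. Normalizing them shows that $E_q$ is $q$-consistent. By theorem 1,

$$d(\varphi_{E_q},E)\le(q+1)\,\mathrm{opt}(E)+\beta_q2^n.$$

For $q=n+1$, the set $E_q$ is consistent and the last term can be dropped. This settles the case $\mathrm{opt}(E)=0$.

Otherwise, let $\eta=\mathrm{opt}(E)/2^n\le1$ and take $q$ as in (2). If $q\le n+1$, the ratio is at most $q+4\le2\log(1/\eta)+7$. If $q>n+1$, the theory $\varphi_{E_{n+1}}$ has ratio at most $n+2\le q$. ∎

Call a training set *complete* if $P$ and $N$ partition the instances. For such sets, the factor depends only on the optimal error rate. Some dependence on this rate is unavoidable.

**Theorem 3.** *Unless P = NP, no algorithm running in time polynomial in $2^n$ approximates $\mathrm{opt}(E)$ within a constant factor on complete training sets.*

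*Proof.* For each fixed $k\ge4$, minimum vertex cover in $k$-uniform $k$-partite hypergraphs, with the partition given, is NP-hard to approximate within $k/2-1$ [14]. Take such a hypergraph with $M$ vertices and minimum cover size $\tau\ge1$. We describe each instance by its set of *false* variables, so that Horn theories correspond to union-closed families. Put

$$a=\max(k,\lceil\log M\rceil),\qquad u=(2k+5)a,\qquad s=(k-1)u-2a,\qquad L=2^{u+s}=2^{ku-2a}.$$

Each class $c$ receives a block $A_c$ of $2a$ variables and a block $D_c$ of $u$ variables. Its vertices $i$ receive distinct *addresses* $Y_i\subseteq A_c$ of size $a$. In a further block $C$ of $6s^2/a$ variables, each vertex receives a set $C_i$ of size $s$, with $|C_i\cap C_j|\le a$ for $i\ne j$. These sets can be found greedily, as in [15]: a random $s$-set meets a fixed one in more than $a$ elements with probability at most $\binom{s}{a+1}(s/|C|)^{a+1}<1/M$. Altogether $n=O_k(\log M)$, so the construction takes polynomial time.

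The *generators* of a vertex $i$ of class $c$ are the $L$ sets

$$Y_i\cup D\cup(C\setminus B),\qquad D\subseteq D_c,\quad B\subseteq C_i.$$

A set $S$ is *full* if it contains an address from every class and $C\setminus S\subseteq C_i\cap C_j$ for some $i\ne j$. A full set is *forbidden* if its trace on $\bigcup_cA_c$ is exactly the union of the addresses of an edge. The positives are the generators and the full sets that are not forbidden. All other sets are negative. We claim that

$$\tau L/2\le\mathrm{opt}(E)\le(\tau+1)L.$$

For the upper bound, fix a minimum cover. Accept all unions of one or more generators of vertices outside the cover, together with all full positives. Every superset of a full positive is a full positive, so this family is union-closed. It misses at most $\tau L$ positives.

A union of generators of one vertex is again a generator. An accepted union involving all classes is full, and it is not forbidden because no edge avoids the cover. Each remaining union involves two distinct vertices and omits a class. There are at most $2^{2ak}$ choices for its trace on the address blocks, and this trace identifies an omitted class. There are then at most $2^{(k-1)u}$ traces on the blocks $D_c$, and at most $M^22^a\le2^{3a}$ traces on $C$. The product of these bounds is $L$, so at most $L$ negatives are accepted.

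For the lower bound, take any union-closed family. Let $T$ be the set of vertices at least half of whose generators are missing from it. If $T$ is a cover, there are at least $\tau L/2$ errors. Otherwise some edge avoids $T$. For each vertex of that edge, the accepted generators have at least $2^{u-1}$ distinct traces on its block $D_c$. Their unions give at least $2^{k(u-1)}\ge ML\ge\tau L$ accepted forbidden sets.

Thus a factor $R$ for $\mathrm{opt}(E)$ gives a factor $4R$ for $\tau$. It remains to take $k$ large enough. ∎

For a small training set, the factor in theorem 2 is of order $n$. In this case a syntactic metric gives a guarantee like that of [2]. Let the *head distance* between two theories be the number of heads for which their sets of clauses differ. A positive is then charged once for each head of a clause that it violates, and an accepted negative is charged once.

**Proposition 1.** *Let $w^*$ be the least total head distance from a Horn theory to $E$, and let $m=\max(3,|N|)$. A theory at expected head distance at most $w^*\ln m+1$ can be found in randomized polynomial time.*

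*Proof.* In figure 1, replace the second constraint by $w_{x,v}\le t_{y,v}$ for all $v\in\bar y$, and replace $t_y$ in the objective by $\sum_vt_{y,v}$. As before, the value is at most $w^*$, and we may assume $s_x\le1$.

We round as for set cover, with one random threshold per head. Draw independent exponential variables $\theta_v$ of rate $\ln m$, and output $\{x\to v:w_{x,v}\ge\theta_v\}$. A positive $y$ violates a clause with head $v$ with probability at most $t_{y,v}\ln m$. A negative $x$ is accepted with probability at most $m^{-(1-s_x)}$, which is at most $s_x+1/m$ by convexity. Summing proves the bound. ∎

## 5 Learning from Random Examples

We now let the instance be uniformly distributed, with an arbitrary and possibly random label. The *error* of a theory is the probability that it disagrees with the label. Let $\eta^*$ be the least error of a Horn theory.

We follow the plan of [8]: learn an improper hypothesis $g$, and then correct it. For us, correction means merging the complete training set labeled by $g$, without reading all of it. As in [8, 9], the resulting concept is represented by a program that evaluates it.

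### 5.1 Local Merging

We first replace the linear program by a packing problem. Fix $q$ and put $r=\lceil8q\ln(n+2)\rceil$. A *conflict* is a tuple $(x;y_1,\dots,y_r)$ with the following properties:

- $x$ is a negative, and the $y_i$ are positives containing $x$, with repetitions allowed;
- each $v\in\bar x$ lies in $\bar y_i$ for at least $r/(2q)$ indices $i$.

Give one token to each negative and $2r$ tokens to each positive. A *claim* is a conflict together with the token of $x$ and $r$ distinct tokens, of which the $i$-th belongs to $y_i$.

**Lemma 2.** *A training set without conflicts is $q$-consistent. Moreover, let $\mathcal M$ be a maximal family of claims of $E$ with pairwise disjoint tokens. Delete each negative whose token is used, and each positive of which more than $r$ tokens are used. Then at most $8q\cdot\mathrm{opt}(E)$ examples are deleted, and no conflict remains.*

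*Proof.* Suppose that a negative $x$ has no suitable distribution $p_x$. By the minimax theorem, there is a distribution on the positives $y\supseteq x$ such that $\Pr[v\in\bar y]\ge1/q$ for every $v\in\bar x$. Draw $r$ independent samples from it. By the Chernoff bound, a given $v$ lies in fewer than $r/(2q)$ of the sets $\bar y_i$ with probability at most $e^{-r/(8q)}\le1/(n+2)$. There are at most $n+1$ heads, so some outcome is a conflict. This proves the first statement.

Each surviving positive has at least $r$ unused tokens. A conflict among the survivors would therefore extend $\mathcal M$, which is impossible.

At most $|\mathcal M|$ negatives and $|\mathcal M|$ positives are deleted. To bound $|\mathcal M|$, let an optimal theory misclassify $e_N$ negatives and $e_P$ positives. At most $e_N$ claims of $\mathcal M$ have a misclassified negative. In any other claim, $x$ violates a clause of the theory, and at least $r/(2q)$ entries $y_i$ violate that same clause. Such a claim uses at least $r/(2q)$ of the $2re_P$ tokens of misclassified positives. Hence $|\mathcal M|\le e_N+4qe_P\le4q\cdot\mathrm{opt}(E)$. ∎

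To access $\mathcal M$ locally, we simulate a random greedy algorithm, an idea due to Nguyen and Onak [16]. Order the vertices of a graph. The procedure In($u$) calls itself on the neighbors that precede $u$, in increasing order. It answers *no* as soon as one of them answers *yes*, and answers *yes* otherwise. The vertices answering *yes* form a maximal independent set. We use the following result of Yoshida, Yamamoto and Ito.

**Lemma 3 ([17]).** *Consider a graph with $\nu$ vertices and $\mu$ edges, in uniformly random order. The expected number of calls made in evaluating* In($u$), *summed over all vertices $u$, is at most $\nu+\mu$.*

**Theorem 4.** *Let $0<\varepsilon\le1/4$ and $2\le q\le\lceil2\log(1/\varepsilon)\rceil$. There is an algorithm that uses a random seed and an oracle for $g:2^V\to\{0,1\}$, and has the following properties.*

1. *For every seed, it evaluates a fixed Horn theory $\varphi$ on any requested instance. The seed length and the time per evaluation are $2^{\sqrt n\,\mathrm{polylog}(n/\varepsilon)}$.*
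2. *Suppose that $g$ differs from some Horn theory on at most a fraction $\eta$ of the instances. Then, with probability at least $1-\varepsilon$, it differs from $\varphi$ on a fraction at most $8q\eta+\beta_q+2\varepsilon$.*

*Proof.* Let $\ell=\lceil\sqrt{n\ln(2/\varepsilon)/2}\,\rceil$. The *band* is the set of instances whose size is within $\ell$ of $n/2$. By Hoeffding's inequality, it omits at most a fraction $\varepsilon$ of the instances. Let $E$ be the band labeled by $g$, so that $\mathrm{opt}(E)\le\eta2^n$ under the hypothesis of property 2.

Each member of the band is comparable with at most $\Delta=(n+1)^{2\ell}$ members. It therefore occurs in at most $\Gamma=\Delta(2r\Delta)^r$ claims, and these can be listed in time polynomial in $\Gamma$. Note that $\log\Gamma\le\sqrt n\,\mathrm{polylog}(n/\varepsilon)$.

Join two claims if they share a token. This graph has $\nu\le2^n\Gamma$ vertices and degree at most $D=(r+1)\Gamma$. For any order, In defines a family $\mathcal M$ as in lemma 2. We interrupt any evaluation that needs more than $T=\lceil D(D+2)/\varepsilon^2\rceil$ calls.

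Order the claims by ranks in $\mathrm{GF}(2^\lambda)$, breaking ties by name. Choose $\lambda$, polynomial in $n$ and $\log T$, so that names embed in the field and $2^\lambda\ge(2^n\Gamma)^2T$. With independent uniform ranks, a tie occurs with probability at most $1/T$. Conditioned on there being no tie, the order is uniform. By lemma 3 and Markov's inequality, the expected number of claims whose evaluation is interrupted is at most

$$\nu(1+D)/T+\nu/T.$$

An evaluation, interrupted or not, reads at most $t=(T+1)(D+1)$ ranks. The same bound therefore holds for $t$-wise independent ranks, a device used for local algorithms in [18]. Our seed is a random polynomial of degree less than $t$ over the field, and the ranks are its values.

Form $E'$ by making the deletions of lemma 2 and also deleting every instance that occurs in an interrupted claim. The expected number of extra deletions is at most $(r+1)\nu(D+2)/T\le\varepsilon^22^n$. With probability at least $1-\varepsilon$, there are at most $\varepsilon2^n$ of them. For every seed, $E'$ has no conflict and is thus $q$-consistent.

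To decide whether an instance belongs to $E'$, evaluate all claims in which it occurs. Either one of them is interrupted and the instance is deleted, or we learn exactly which of its tokens are used.

Finally, let

$$\varphi=\varphi_{E'}\cup\{b\to\bot:|b|>n/2+\ell\}.$$

This Horn theory accepts all instances below the band and rejects all those above it. For an instance $z$ in the band, it suffices to list the negatives $x\subseteq z$ of $E'$, and to find their safe heads by listing the positives of $E'$ that contain them. This takes $O(\Delta^2)$ membership tests, which proves property 1.

The theory disagrees with $g$ only outside the band, on deleted examples, and on the positives counted in theorem 1. Adding the bounds for these three sets proves property 2. ∎

### 5.2 The Learner

It remains to obtain $g$. The *total influence* of a boolean function is the number of edges of the cube on which it changes value, divided by $2^{n-1}$. The next lemma rests on a one-sided boundary bound that Karpas [19] observed for union-closed families.

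**Lemma 4.** *Every Horn theory has total influence at most $4+2\sqrt n$.*

*Proof.* Let $h$ be its $0/1$ indicator. Call an edge $(z,z\cup\{v\})$ *rising* if $h$ increases along it, and *falling* if $h$ decreases. If $z$ violates a clause, then so does $z\cup\{v\}$, unless $v$ is the head of that clause. Hence there are at most $2^n$ rising edges. The number of falling edges minus the number of rising edges is $\sum_zh(z)(n-2|z|)$, which is at most $2^n\sqrt n$ by Cauchy–Schwarz. So $h$ changes value on at most $2^n(2+\sqrt n)$ edges. ∎

**Theorem 5.** *There are an absolute constant $C$ and an algorithm with the following property. Given $0<\varepsilon\le1/4$ and independent examples with uniform instances and arbitrary labels, the algorithm outputs a program that evaluates a Horn theory. The learning time and the evaluation time are $2^{(\sqrt n/\varepsilon)\,\mathrm{polylog}(n/\varepsilon)}$. With probability at least $1-\varepsilon$, the error of the theory is at most*

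$$C\,\eta^*\log(2/\eta^*)+\varepsilon,$$

*where the first term is read as 0 if $\eta^*=0$.*

*Proof.* Let $\gamma=c\varepsilon/\log(2/\varepsilon)$ for a small absolute constant $c$. Write labels as $\pm1$. Let $f$ be the $\pm1$ function of an optimal theory, and let $F(x)$ be the expected label of $x$. Norms are taken under the uniform distribution. Since $|F-f|\le2$,

$$\|F-f\|_2^2\le2\|F-f\|_1=4\eta^*.$$

We apply the low-degree algorithm of [20] with degree $K=\lceil(4+2\sqrt n)/\gamma\rceil$. The total influence of $f$ equals $\sum_S|S|\hat f(S)^2$, so lemma 4 gives $\|f^{>K}\|_2^2\le\gamma$. By orthogonality,

$$\|F^{\le K}-f\|_2^2=\|(F-f)^{\le K}\|_2^2+\|f^{>K}\|_2^2\le4\eta^*+\gamma.$$

Estimate the coefficients of $F^{\le K}$ by empirical means over $\lceil(n+1)^K/\gamma^2\rceil$ examples, and call the resulting polynomial $G$. The expectation of $\|G-F^{\le K}\|_2^2$ is at most $\gamma^2$, so this quantity is at most $\gamma$ with probability at least $1-\gamma$. In that case $\|G-f\|_2^2\le\eta$, where $\eta=8\eta^*+4\gamma$. The concept $g$ that accepts $x$ iff $G(x)\ge0$ then differs from $f$ on at most a fraction $\eta$ of the instances.

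Apply theorem 4 to $g$ with accuracy $\gamma$, for each $q=2,\dots,\lceil2\log(1/\gamma)\rceil$. Return the theory that performs best on $O(\gamma^{-2}\log(1/\gamma))$ fresh examples. With probability at least $1-\gamma$, its error is within $2\gamma$ of the best candidate's. All these steps meet the stated time bound.

If $\eta>1$, then $\eta^*\ge1/16$ and the error bound is trivial for large $C$. Otherwise, the value of $q$ given by (2) is among those tried. With probability at least $1-\gamma$, the corresponding candidate has error at most

$$\eta^*+\eta+(8q\eta+3\eta+2\gamma)=O\big(\eta\log(2/\eta)\big).$$

Finally, $\eta\log(2/\eta)\le8\eta^*\log(2/\eta^*)+4\gamma\log(2/\gamma)$. For small enough $c$, the terms in $\gamma$ contribute at most $\varepsilon$ to the error, and the total failure probability $3\gamma$ is at most $\varepsilon$. ∎

## 6 Conclusion

Exact consistency with a Horn theory can be destroyed by large sets of examples whose proper subsets are all consistent. Fractional consistency ignores most of these obstructions, and theorem 1 shows that repairing them costs only an exponentially small fraction of the cube. This brings Horn theories within the scope of inductive belief merging. It also yields a proper learner whose noise tolerance is independent of the number of variables and of the size of the theory.

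Several questions remain open. Our learner does not reach the error $\eta^*+\varepsilon$ known for monotone concepts. Theorem 3 does not exclude that guarantee, because the learner may spend time exponential in $1/\varepsilon$. There is also a gap between the logarithmic factor of theorem 2 and the superconstant lower bound of theorem 3. The learned theory is given by a program, and we do not know whether a short list of clauses can be produced instead. Finally, our analysis of the learner uses the uniform distribution on propositional instances. Other distributions, and the first-order clausal theories also proposed in [2], are not covered.
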